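\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Skewed Noise Biases Event-triggered Distributed Estimation: Exact Rate and Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether an event trigger can turn zero-mean measurement noise into a systematic estimation error. For the distributed estimator of He, Liu, Wu and Johansson, we show that it does, and we compute the error over a range of threshold exponents. First, when the noise has three moments, the bias is asymptotically an explicit vector times the consensus step. This vector is built from the node degrees and the second and third noise moments, and it does not depend on the thresholds. Then, for noise with fewer moments, we find the sharp order of the bias, and its constant for power-law tails. Furthermore, we determine when the bias dominates the random error. In that case the normalized error has a deterministic limit, and the centralized convergence rate is lost. Finally, the formulas are evaluated on a four-agent network.
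\end{abstract}

\section{Introduction}
Sensor networks and other multi-agent systems often have to estimate a common parameter without a fusion center. A standard method is the consensus+innovations estimator \cite{kar}. Each agent moves towards its neighbors with a step $\beta(t)$ of order $t^{-\tau_2}$, and towards its own measurement with a smaller step $\alpha(t)$ of order $t^{-\tau_1}$. The method is linear, so zero-mean noise has no effect on the mean of the estimates.

Communication can be saved by transmitting at random times \cite{sahu}, by sending binary messages \cite{ke}, or by event triggering. He, Liu, Wu and Johansson \cite{he19} let agent $i$ broadcast only when its estimate has moved by more than $(t+1)^{-\rho_i}$. For $\rho_0=\min_i\rho_i>\tau_1-\tau_2$, they prove asymptotic unbiasedness and strong consistency. Their bounds on the bias and on the distance to a centralized estimator have decay exponents at most $\rho_0+\tau_2-\tau_1$. The sequel \cite{he22} gives convergence rates and communication rates for a version with a single step size, and event-triggered gossip learning is studied in \cite{zhai}. The estimates in \cite{he19,he22} are upper bounds in which the transmission error is replaced by the threshold. They cannot tell whether the trigger creates a bias, and we know of no work that computes one.

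In this paper, we compute the bias of the estimator of \cite{he19}. There are three contributions. First, for scalar measurements $y_j=H_j\theta+v_j$ whose noises have densities and three moments, and for $\tau_1-\tau_2/3<\rho_j<\tau_1<1$, we prove
\begin{equation}\label{eq_head}
\lim_{t\to\infty}\frac{\E x_i(t)-\theta}{\beta(t)}
=\frac29\Big(\sum_jH_j^TH_j\Big)^{-1}\sum_jd_j\,\frac{\E v_j^3}{\E v_j^2}\,H_j^T ,
\end{equation}
where $d_j$ is the degree of agent $j$. The thresholds do not appear. Thus lowering them does not reduce the leading bias as long as $\rho_j<\tau_1$. Vector measurements and $\tau_1=1$ are covered as well, and the noises of different agents may be arbitrarily dependent. Second, if the noise has only $2+\epsilon_1<3$ moments, as \cite{he19} allows, the sharp decay exponent of the bias is $\tau_2-(1-\epsilon_1)(\tau_1-\rho_0)$. Third, we find the limit law of the error. In particular, if $\tau_2<\tau_1/2$, then (\ref{eq_head}) holds without the expectation, in $L^1$.

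The mechanism is as follows. Under positively skewed noise, an estimate goes up by rare large steps and down by frequent small ones. A large step is more likely to be broadcast at once, so the stored value lies on average above the current one, and it pulls the neighbors upwards. Asymmetric noise is known to bias clipped gradient methods \cite{kolo}, but there the nonlinearity acts on the noise itself. Here the innovation is linear, and only the transmission times depend on the data.

Our proof borrows from corrected diffusion approximations \cite{sieg,keener}, which combine third moments with mean overshoots, and from nonlinear renewal theory \cite{laisieg}, which freezes a perturbed walk near the boundary. The identity (\ref{eq_wh}) is classical in that literature. The additional difficulty here is feedback. The network adds an adapted drift to the motion of each agent, and the effect of this drift between two broadcasts can be much larger than the quantity to be computed.

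Section II states the problem. Section III contains the results and their proofs, Section IV an example, and Section V the conclusion.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{Z}_2=(\E\norm{Z}^2)^{1/2}$, and $\Rightarrow$ for convergence in distribution. For a vector $Z$ stacking $Z_1,\dots,Z_N\in\mathbb R^n$, let $\bar Z=\frac1N\sum_iZ_i$, and let $\Pi Z$ stack the vectors $Z_i-\bar Z$. The derivatives of a map $g$ are $g'$ and $g''$. Constants $c,C>0$, and those in $O(\cdot)$, are deterministic and may change from line to line. Time arguments are dropped when they are clear.

\section{Preliminaries and Problem Formulation}
\subsection{Graph Preliminaries}
The $N\ge2$ agents are the nodes of a simple undirected graph with adjacency matrix $\mathcal A$ and Laplacian $\mathcal L$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. Put $A=\mathcal A\otimes I_n$ and $L=\mathcal L\otimes I_n$. Then $\overline{LZ}=0$ and $\overline{AZ}=\frac1N\sum_id_iZ_i$. If the graph is connected, $L$ is positive definite on the range of $\Pi$.

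\subsection{Problem Setup}
Agent $i$ observes $y_i(t)=H_i\theta+v_i(t)$, where $\theta\in\mathbb R^n$. The stacked noises $V(t)$ are i.i.d.\ in time with mean zero. Let $\mathcal F_t=\sigma(V(s):s<t)$, let $\xi_i(t)=H_i^Tv_i(t)$, and let $\Sigma_i$ be the covariance of $\xi_i(t)$. For constants $a,b>0$, set
\[
\alpha(t)=a(t+1)^{-\tau_1},\qquad\beta(t)=b(t+1)^{-\tau_2},\qquad\delta_i(t)=(t+1)^{-\rho_i}.
\]
The estimator of \cite{he19} is
\begin{equation}\label{eq_alg}
x_i(t+1)=x_i(t)+\beta(t)\sum_{j\in\mathcal N_i}\big(\hat x_j(t)-x_i(t)\big)+\alpha(t)H_i^T\big(y_i(t)-H_ix_i(t)\big).
\end{equation}
The initial values $\hat x_i(0)=x_i(0)$ are deterministic. If $\norm{x_i(t)-\hat x_i(t-1)}>\delta_i(t)$, agent $i$ broadcasts and $\hat x_i(t)=x_i(t)$. Otherwise $\hat x_i(t)=\hat x_i(t-1)$. Hence the transmission error $e_i=x_i-\hat x_i$ satisfies $\norm{e_i}\le\delta_i$. The centralized estimator, with deterministic $u(0)$, is
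\[
u(t+1)=u(t)+\frac{\alpha(t)}N\sum_iH_i^T\big(y_i(t)-H_iu(t)\big).
\]
We address three questions. 1) What are the order and the direction of $\E x_i(t)-\theta$? 2) How do they depend on the thresholds and on the noise? 3) When does the bias change the limit law of $x_i(t)$?

\section{Main Results}
We first define the bias coefficient. We then compare (\ref{eq_alg}) with a linear estimator, analyze one triggering interval, and sum over the intervals.

\subsection{Assumptions and the Bias Coefficient}
\begin{assumption}\label{as_graph}
The graph is connected and $G=\sum_iH_i^TH_i$ is positive definite.
\end{assumption}
\begin{assumption}\label{as_noise}
Every $\Sigma_i$ is nonzero, and $p\in(2,3]$ is fixed. If $p=3$, then $\E\norm V^3<\infty$. If $p<3$, then $\Pro(\norm V>x)=O(x^{-p})$.
\end{assumption}
\begin{assumption}\label{as_step}
We have $0<\tau_2<\tau_1\le1$, $\tau_1>1/2$, and $\tau_1-\tau_2/p<\rho_i<\tau_1$ for all $i$. If $\tau_1=1$, then $a\lambda_{\min}(G)\ge N$.
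\end{assumption}
These three assumptions hold throughout. The next one is needed only to identify constants.
\begin{assumption}\label{as_const}
One of the following holds.

(a) $p=3$, and $w^T\xi_i$ has no atoms, for every $i$ and every nonzero $w\in\range\Sigma_i$.

(b) $p<3$, the measurements are scalar, and $x^p\,\Pro(\pm v_i>x)\to c_i^\pm\ge0$ as $x\to\infty$.
\end{assumption}
\begin{remark}
The condition $\E\norm V^{2+\epsilon_1}<\infty$ of \cite{he19} gives Assumption \ref{as_noise} with $p=\min\{3,2+\epsilon_1\}$. The inequality $\rho_i<\tau_1$ says that the threshold is large compared with one innovation. The lower bound on $\rho_i$ is stronger than that of \cite{he19}, but the parameters simulated there satisfy it. The condition on atoms holds whenever each $v_i$ has a density.
\end{remark}
Let $h_i=\delta_i/\alpha$ and $h=\max_ih_i$. By Assumption \ref{as_step}, $h_i\to\infty$ and $\beta h^p\to0$ at polynomial rates. The scale of the bias will be
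\[
\phi(t)=\beta(t)h(t)^{3-p}=ba^{p-3}(t+1)^{-\chi},\qquad\chi=\tau_2-(3-p)(\tau_1-\rho_0)\in(0,1).
\]
\begin{definition}(Bias Coefficient)\label{df}
Let $\Gamma_i=(\tr\Sigma_i)I+2\Sigma_i$. Let $U_i$ be the point at which a Brownian motion with covariance $\Sigma_i$, started at $0$ and independent of $\xi_i$, leaves the unit ball. In case (a), put
\[
m_i=\Gamma_i^{-1}\,\E\Big[\frac{\tr\Sigma_i}{3}\,\frac{(U_i^T\xi_i)^3}{U_i^T\Sigma_iU_i}\,U_i-\norm{\xi_i}^2\xi_i\Big].
\]
In case (b), put
\[
m_i=-C_p\,\frac{c_i^+-c_i^-}{\E v_i^2}\,\norm{H_i}^{p-3}H_i^T,\qquad
C_p=\frac{4(4-p)+2^{4-p}(p-1)}{3(p-1)(3-p)(4-p)(5-p)} .
\]
Let $\mathcal I$ contain all agents in case (a), and those with $\rho_i=\rho_0$ in case (b). The bias coefficient is
\[
\kappa=-\Big(G-\ind_{\{\tau_1=1\}}\frac{N\chi}{a}I\Big)^{-1}\sum_{i\in\mathcal I}d_im_i .
\]
\end{definition}
For a scalar measurement in case (a), $U_i=\pm H_i^T/\norm{H_i}$, and hence $m_i=-\frac29(\E v_i^3/\E v_i^2)H_i^T$. This gives the right side of (\ref{eq_head}).

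\subsection{Comparison With the Time-driven Estimator}
Let $D_H$ be block diagonal with blocks $H_i^TH_i$, let $M=\beta L+\alpha D_H$, and let $\Theta$ stack $N$ copies of $\theta$. The time-driven estimator started at $X^0(0)=\Theta$ satisfies
\begin{equation}\label{eq_X0}
X^0(t+1)=X^0(t)+\alpha(t)\big(\nu(t)+\xi(t)\big),\qquad\nu=-\alpha^{-1}M(X^0-\Theta).
\end{equation}
Thus $\E X^0=\Theta$ and $\E\nu=0$. If $X$ stacks the estimates (\ref{eq_alg}), then $\Delta=X-X^0$ obeys
\begin{equation}\label{eq_D}
\Delta(t+1)=(I-M(t))\Delta(t)-\beta(t)Ae(t).
\end{equation}

Since $\beta/\alpha\to\infty$, the smallest eigenvalue of $M/\alpha$ tends to the minimum of the form $D_H$ over unit vectors in $\ker L$, which is $\lambda_{\min}(G)/N$. Fix a positive $\mu$ below this number. For $t\ge t_*$, with $t_*$ large, both $\norm{I-M}$ and $\norm{I-\alpha G/N}$ are at most $1-\mu\alpha$. Put $\pi(t,s)=\prod_{r=s+1}^{t-1}(1-\mu\alpha(r))$. If $\psi(t)$ is of exact order $t^{-q}$ with $0\le q<1$, then
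\begin{equation}\label{eq_chung}
\pi(t,t_*)=o(\psi(t)),\qquad\sum_{s=t_*}^{t-1}\alpha(s)\big(\pi(t,s)\psi(s)\big)^j=O(\psi(t)^j),\quad j=1,2.
\end{equation}
If $\tau_1=1$, we take $\mu a$ larger than the finitely many exponents $q$ used below. Then (\ref{eq_chung}) follows by telescoping, because $\pi(t,s)\psi(s)/\psi(t)\le C\prod_{r=s+1}^{t-1}(1-c\alpha(r))$. The same argument shows that an input $o(\psi)$ gives a sum $o(\psi)$.

\begin{lemma}\label{lem_lin}
1) If $Z(t+1)=(I-M)Z(t)+\alpha\,O(\psi)$, then $Z=O(\psi)$ and $\Pi Z=O(\alpha\psi/\beta)$. In particular, on every sample path,
\begin{equation}\label{eq_sure}
\Delta=O(\beta h),\qquad\Pi\Delta=O(\alpha h),\qquad\Delta(t+1)-\Delta(t)=O(\alpha\beta h).
\end{equation}

2) $\norm{X^0-\Theta}_2=O(\sqrt\alpha)$, $\norm{x_i^0-u}_2=O(\alpha/\sqrt\beta)$ and $\norm\nu_2=O(\sqrt\beta)$. For $k\le2/\beta(t)$,
\begin{equation}\label{eq_doob}
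\big\|\max_{j\le k}\norm{\nu(t+j)-\nu(t)}\big\|_2\le C\beta(t)\sqrt k .
\end{equation}
\end{lemma}
\begin{proof}
1) The first bound follows from (\ref{eq_chung}). Then $\Pi Z(t+1)=(I-\beta L)\Pi Z(t)+\alpha\,O(\psi)$. This recursion contracts by $1-c\beta$ and $\tau_2<1$, so the analogue of (\ref{eq_chung}) for the step $\beta$ gives the second bound. Apply this to (\ref{eq_D}) with $\psi=\beta h$.

2) The first bound follows from orthogonality of the noise terms and (\ref{eq_chung}) with $j=2$. In the recursion for $\Pi X^0$, the noise contributes $O(\alpha/\sqrt\beta)$ in $L^2$, and the term containing $D_H$ contributes $O(\alpha^{3/2}/\beta)$. So $\norm{\Pi X^0}_2=O(\alpha/\sqrt\beta)$, and the bound on $\nu$ follows. The recursion for $\bar X^0-u$ has matrix $I-\alpha G/N$ and input $\alpha\,O(\norm{\Pi X^0})$, which bounds $x_i^0-u$. Finally,
\[
\nu(t+1)-\nu(t)=-\frac{\alpha(t)}{\alpha(t+1)}M(t+1)\big(\nu(t)+\xi(t)\big)-\Big(\frac{\beta(t+1)}{\alpha(t+1)}-\frac{\beta(t)}{\alpha(t)}\Big)LX^0(t).
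\]
This is a martingale difference of $L^2$ norm $O(\beta)$ plus a term of $L^2$ norm $O(\beta^{3/2})$. Doob's inequality gives (\ref{eq_doob}).
\end{proof}

\subsection{One Triggering Interval}
In this subsection we fix an agent, drop its index, and fix $\gamma\in(0,1)$. The following object models its transmission error, in units of the threshold, after a broadcast.

\begin{definition}(Admissible Walk)
Let $(\mathcal H_k)$ be a filtration with $\mathcal H_0$ trivial. Let $\xi_k$ be $\mathcal H_{k+1}$-measurable, independent of $\mathcal H_k$, and distributed as $\xi$. An admissible walk with parameter $\eps$ is
\[
Y_0=0,\qquad Y_{k+1}=Y_k+z_k,\qquad z_k=\eps_k(\xi_k+\eta_k),
\]
where $\eps_k$ is deterministic, $\eta_k$ is $\mathcal H_k$-measurable, $|\eps_k/\eps-1|\le\eps^{p-2+\gamma}$ and $\norm{\eta_k}\le\eps^{1+\gamma}$. Its exit time is $T=\min\{k:\norm{Y_k}>1\}$.
\end{definition}
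Limits are taken along arbitrary sequences of admissible walks with $\eps\to0$, so they are uniform over such walks. Put $W=2(1+\norm\xi)$ and $W_k=2(1+\norm{\xi_k})$, so that $\norm{z_k}\le\eps W_k$. Let $B$ be the Brownian motion in Definition \ref{df} and $T_B$ its exit time.

\begin{lemma}\label{lem_basic}
For small $\eps$, the following hold.

1) $\Pro(T>k+j\mid\mathcal H_k)\le Ce^{-c\eps^2j}$. This remains true for any starting point in the closed unit ball.

2) $(Y_{\lfloor\cdot/\eps^2\rfloor},\eps^2T,Y_T)\Rightarrow(B,T_B,U)$ and $\eps^2\E T\to1/\tr\Sigma$.

3) For $x\ge1$, $\ \E\,\#\{k<T:1-\norm{Y_k}\le\eps x\}\le C\min\{x^2,\eps^{-2}\}$.
\end{lemma}
\begin{proof}
By the Lindeberg central limit theorem, there are $c,j_0>0$ such that
\begin{equation}\label{eq_anti}
\Pro\Big(\sum_{l=k}^{k+j-1}\eps_lw^T\xi_l\ge4\eps\sqrt j\Big)\ge c
\end{equation}
for all $k$, all $j\ge j_0$ and all unit $w\in\range\Sigma$. For $j=\lceil\eps^{-2}\rceil$ the drift moves the walk by less than $1$, so this event forces an exit. Iteration proves 1).

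The drift and the variation of $\eps_k$ are negligible over $O(\eps^{-2})$ steps. Also, $B$ leaves the closed ball immediately after $T_B$, and $\E T_B=1/\tr\Sigma$. So 2) follows from Donsker's theorem and 1).

For 3), it suffices by 1) and monotonicity to treat $\sqrt{j_0}\le x\le1/(4\eps)$. By 1), the indices $k>\eps^{-2-\gamma}/4$ contribute $O(1)$. For smaller $k$, the component of $Y_k$ orthogonal to $\range\Sigma$ comes from the drift alone and has norm at most $1/2$. If such an index is counted, then $\norm{Y_k}\ge3/4$, so the projection of $Y_k/\norm{Y_k}$ on $\range\Sigma$ has norm at least $1/2$. Take $j=\lceil x^2\rceil$. By (\ref{eq_anti}), with conditional probability at least $c$, the next $j$ noise terms move the walk at least $2\eps x$ in the direction of $Y_k$. The drift moves it less than $\eps x$, so that $k<T\le k+j$. At most $j$ indices $k$ satisfy this inequality. Hence these indices contribute at most $j/c$.
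\end{proof}

An exit at step $k$ requires $1-\norm{Y_k}\le\eps W_k$, and $W_k$ is independent of $\mathcal H_k$. Therefore 3) gives, for every function $F\ge0$,
\begin{equation}\label{eq_last}
\E F(W_{T-1})\le C\,\E\big[F(W)\min\{W^2,\eps^{-2}\}\big].
\end{equation}
Let $f(y)=(\norm y^2-1)y$.

\begin{lemma}\label{lem_over}
Under Assumption \ref{as_const}(a), $\ \eps^{-1}\E f(Y_T)\to\E\big[(U^T\xi)^3U/(3U^T\Sigma U)\big]$.
\end{lemma}
\begin{proof}
Fix a unit $w\in\range\Sigma$ and consider the ordinary random walk with steps $w^T\xi$. Its steps are centered, have no atoms and have three moments. We use three classical facts. The absolute values $S_\pm$ of its first ascending and descending ladder heights have finite second moments \cite{lai}. Its overshoot $J_{w,y}$ above the level $y$ converges in distribution, as $y\to\infty$, to a variable $J_{w,\infty}$ of mean $\varrho(w)=\E S_+^2/(2\E S_+)$ \cite[Ch.~XI]{feller}. Finally, with $\mathrm i=\sqrt{-1}$ \cite[Ch.~XVIII]{feller},
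\[
1-\E e^{\mathrm isw^T\xi}=(1-\E e^{\mathrm isS_+})(1-\E e^{-\mathrm isS_-}).
\]
Comparing the coefficients of $s^2$ and $s^3$ gives
\begin{equation}\label{eq_wh}
\varrho(w)-\varrho(-w)=\frac{\E(w^T\xi)^3}{3w^T\Sigma w}.
\end{equation}

Let $J=(\norm{Y_T}-1)/\eps\le W_{T-1}$. Take a bounded continuous $\varphi$ and put $\varphi_y(w)=\E\varphi(w,J_{w,y})$. We claim that
\begin{equation}\label{eq_joint}
\E\varphi(Y_T,J)\to\E\varphi_\infty(U).
\end{equation}
Fix $R>0$. Let $T'$ be the first time at which $\norm{Y_k}>1-\eps R$, and let $D=(1-\norm{Y_{T'}})/\eps$. The walk $Y/(1-\eps R)$ is admissible with parameter $\eps/(1-\eps R)$. Its exit time is $T'$ and its normalized overshoot is $R-D$. By (\ref{eq_last}), $D$ is tight and, for small $\eps$,
\[
\Pro(D\le R/2)\le C\,\E[W^2;W\ge R/2],
\]
with $C$ independent of $R$. By Lemma \ref{lem_basic}, every subsequence has a further subsequence along which $(Y_{T'},D)\Rightarrow(U,D_*)$ for some $D_*$. For each fixed $j$, expansion of the norm gives
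\[
\eps^{-1}(1-\norm{Y_{T'+j}})=D-Y_{T'}^T\sum_{l<j}\xi_{T'+l}+o_{\Pro}(1),
\]
and the noise after $T'$ is i.i.d.\ and independent of $\mathcal H_{T'}$. Almost surely, the limiting walk becomes negative and does not vanish at any $j\ge1$. Let $\vartheta$ be continuous and nondecreasing, equal to $0$ below $R/4$ and to $1$ above $R/2$. The continuous mapping theorem gives
\[
\E[\varphi(Y_T,J)\vartheta(D)]\to\E[\varphi_{D_*}(U)\vartheta(D_*)].
\]
Thus every limit point of $|\E\varphi(Y_T,J)-\E\varphi_\infty(U)|$ is at most
\[
C\,\E[W^2;W\ge R/2]+\E\sup_{y\ge R/4}|\varphi_y(U)-\varphi_\infty(U)|.
\]
The law of $U$ does not depend on $R$. So both terms vanish as $R\to\infty$, which proves (\ref{eq_joint}).

Now $\eps^{-1}f(Y_T)=J(\norm{Y_T}+1)Y_T$ has norm at most $C(W_{T-1}+\eps^2W_{T-1}^3)$. By (\ref{eq_last}), the mean of this bound on $\{W_{T-1}>x\}$ is at most $C\,\E[W^3;W>x]$. This gives uniform integrability, and so $\eps^{-1}\E f(Y_T)\to2\,\E[\varrho(U)U]$. Since $U$ and $-U$ have the same law, the limit equals $\E[(\varrho(U)-\varrho(-U))U]$. Apply (\ref{eq_wh}).
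\end{proof}

Let $\mathcal Sg=\frac12\tr(\Sigma g'')$, applied entry by entry. Then $\mathcal Sf(y)=\Gamma y$. Let $g$ be any polynomial map that vanishes at $0$ and on the unit sphere, and let $\tilde g$ equal $g$ on the ball and $0$ outside. For $\norm y\le1$, put
\[
r_g(y,z)=\tilde g(y+z)-g(y)-g'(y)z-\tfrac12g''(y)[z,z],\qquad\mathcal R_g=\E\sum_{k<T}r_g(Y_k,z_k).
\]
Sum the increments of $\tilde g(Y_k)$ over $k<T$ and use $\tilde g(Y_0)=\tilde g(Y_T)=0$. Conditioning each term on $\mathcal H_k$ gives
\begin{equation}\label{eq_dyn}
\E\sum_{k<T}\big[\eps g'(Y_k)\eta_k+\eps^2\mathcal Sg(Y_k)\big]+\mathcal R_g=O\big((\eps^{p+\gamma}+\eps^4)\E T\big)=o(\eps^{p-2}).
\end{equation}

\begin{lemma}\label{lem_rem}
For every such $g$, $\mathcal R_g=O(\eps^{p-2})$. Under Assumption \ref{as_const}, $\ \mathcal R_f=-\eps^p(\E T)\,\Gamma m+o(\eps^{p-2})$.
\end{lemma}
\begin{proof}
Taylor's formula and the Lipschitz continuity of $\tilde g$ give
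\[
\norm{r_g(y,z)}\le C\min\{\norm z^3,\norm z^2\}+C\norm z\,\ind_{\{\norm z>1-\norm y\}}.
\]
By Lemma \ref{lem_basic} and independence, for every Borel set $\mathcal E$,
\begin{equation}\label{eq_rem}
\E\sum_{k<T}\norm{r_g(Y_k,z_k)}\,\ind_{\{\xi_k\in\mathcal E\}}\le C\,\E\big[\min\{\eps W^3,W^2\};\xi\in\mathcal E\big].
\end{equation}
Assumption \ref{as_noise} makes the right side $O(\eps^{p-2})$.

In case (a), we use that $f$ is cubic:
\[
\sum_{k<T}r_f(Y_k,z_k)=\sum_{k<T}\norm{z_k}^2z_k-f(Y_T).
\]
The first term has mean $\eps^3(\E T)(\E[\norm\xi^2\xi]+o(1))$. Lemma \ref{lem_over} and $\eps^2\E T\to1/\tr\Sigma$ give the claim.

In case (b), put $w=H^T/\norm H$. Let $\Lambda$ be the measure on $\mathbb R\setminus\{0\}$ that gives masses $\norm H^pc^+z^{-p}$ to $(z,\infty)$ and $\norm H^pc^-z^{-p}$ to $(-\infty,-z)$. Fix $\varsigma>0$. By (\ref{eq_rem}), the steps with $\eps\norm{\xi_k}\le\varsigma$ contribute at most $C\varsigma^{3-p}+o(1)$ to $\eps^{2-p}\mathcal R_f$. On $\{|z|>\varsigma\}$, the measures $\eps^{-p}\Pro(\eps w^T\xi\in dz)$ converge weakly to $\Lambda$, and $z^2$ is uniformly integrable for them. As $r_f$ is continuous with at most quadratic growth, uniformly on $\{k<T\}$,
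\[
\eps^{-p}\,\E\big[r_f(Y_k,z_k)\ind_{\{\eps\norm{\xi_k}>\varsigma\}}\mid\mathcal H_k\big]=\int_{|z|>\varsigma}r_f(Y_k,zw)\,\Lambda(dz)+o(1).
\]
The integral is a bounded continuous function of $Y_k$. The expected occupation density of $w^TB$ before $T_B$ is $(1-|y|)/\tr\Sigma$. Using parts 1) and 2) of Lemma \ref{lem_basic}, and then letting $\varsigma\to0$, we get
\[
\eps^{2-p}\mathcal R_f\to\frac{w}{\tr\Sigma}\int\Phi\,d\Lambda,\qquad
\Phi(z)=\int_{-1}^1(1-|y|)\,w^Tr_f(yw,zw)\,dy.
\]
With $f_1(y)=(y^3-y)\ind_{\{|y|\le1\}}$, we have $\Phi(z)=z/2+\int_{-1}^1(1-|y|)f_1(y+z)\,dy$. Thus $\Phi$ is odd, $\Phi'(0)=0$, and $\Phi''(z)=f_1(z-1)-2f_1(z)+f_1(z+1)$. This equals $4z-3z^2-z^3$ on $[0,1]$, $z(z-1)(z-2)$ on $[1,2]$, and $0$ for $z>2$. Two integrations by parts give
\[
\int\Phi\,d\Lambda=\frac{\norm H^p(c^+-c^-)}{p-1}\int_0^2\Phi''(z)z^{1-p}dz=3C_p\norm H^p(c^+-c^-).
\]
Since $\Gamma w=3\norm H^2(\E v^2)w$, this number times $w$ equals $-\Gamma m$.
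\end{proof}

The next lemma gives the mean error over one interval. To the required accuracy, the drift enters linearly and with a constant coefficient.

\begin{lemma}\label{lem_cycle}
Under Assumption \ref{as_const}, there is a matrix $K$, depending only on $\Sigma$, such that
\[
\Big\|\E\sum_{k<T}\big(\eps^{-1}Y_k-\eps^{p-3}m-\eps^{-2}K\eta_k\big)\Big\|
\le o(\eps^{p-5})+C\,\E\sum_{k<T}\big(\eps^{-3}\norm{\eta_k}^2+\eps^{-2}\norm{\eta_k-\eta_0}\big).
\]
Without Assumption \ref{as_const}, this holds with $m=0$ and $O$ in place of $o$.
\end{lemma}
\begin{proof}
By (\ref{eq_dyn}) for $f$ and Lemma \ref{lem_rem},
\begin{equation}\label{eq_first}
\Gamma\,\E\sum_{k<T}(\eps^{-1}Y_k-\eps^{p-3}m)=-\eps^{-2}\,\E\sum_{k<T}f'(Y_k)\eta_k+o(\eps^{p-5}).
\end{equation}
To average $f'$, we use the classical argument for polynomial Dirichlet problems in a ball. The map $q\mapsto\mathcal S((\norm y^2-1)q)$ sends the polynomials of degree at most two into themselves. It is injective, because by optional stopping a polynomial that is annihilated by $\mathcal S$ and vanishes on the sphere vanishes in the ball. So the map is onto, and some matrix polynomial $g_0$ vanishing on the sphere satisfies $\mathcal Sg_0=f'$. Then $g=g_0+(\norm y^2-1)g_0(0)$ also vanishes at $0$, and $\mathcal Sg=f'-F_0$ for a constant matrix $F_0$. By (\ref{eq_dyn}) and Lemma \ref{lem_rem},
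\[
\Big\|\E\sum_{k<T}(f'(Y_k)-F_0)\Big\|\le C\eps^{p-4}+C\eps^{-1}\,\E\sum_{k<T}\norm{\eta_k}.
\]
In (\ref{eq_first}), write $f'\eta_k=F_0\eta_k+(f'-F_0)\eta_0+(f'-F_0)(\eta_k-\eta_0)$. The vector $\eta_0$ is deterministic, $\norm{\eta_0}\le\eps^{1+\gamma}$, and $\norm{\eta_0}\norm{\eta_k}\le\norm{\eta_k}^2+\eps\norm{\eta_k-\eta_0}$. The result follows with $K=-\Gamma^{-1}F_0$. For the last statement, use only $\mathcal R_f=O(\eps^{p-2})$ in (\ref{eq_first}).
\end{proof}

\subsection{Performance Analysis}
We return to the network and define a residual $\omega_i$ by
\begin{equation}\label{eq_res}
e_i/\alpha=h_i^{3-p}m_i+h_i^2K_i\nu_i+\omega_i .
\end{equation}
The next two lemmas are stated under Assumption \ref{as_const}. Without it they hold, by the same proofs, with $m_i=0$ and with $O$ in place of $o$ in the bounds on $P$.

\begin{lemma}\label{lem_block}
Let $\ell=\lceil1/\beta(t)\rceil$. For large $t$ and uniformly in $1\le j\le\ell$, we can write $\sum_{s=t}^{t+j-1}\omega_i(s)=P+Q$, where $P$ and $Q$ are $\mathcal F_{t+j}$-measurable and
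\[
\E\norm P=o\big(\ell h(t)^{3-p}\big),\qquad\E[Q\mid\mathcal F_t]=0,\qquad\E\norm Q^2\le C\ell h(t)^4 .
\]
\end{lemma}
\begin{proof}
Choose $\gamma\in(0,1)$ with $\beta h^{p+2\gamma}\to0$. Any term of $L^1$ norm $O(\ell\beta h^{3+2\gamma})$ may then be put in $P$. Since $\ell=o(t)$, the steps and thresholds vary by factors $1+o(1)$ on the block $[t,t+\ell)$.

\emph{Step 1: the reset walk.} Put $Y(s)=e_i(s)/\delta_i(s)$ and $\eps(s)=\alpha(s)/\delta_i(s+1)=(1+O(1/s))/h_i(s)$. Then $Y(s+1)$ equals $Y(s)+\eps(s)(\xi_i(s)+\eta(s))$ if this point is in the closed unit ball, and is reset to $0$ otherwise. Here
\[
\eta(s)=\nu_i(s)+\frac{\Delta_i(s+1)-\Delta_i(s)}{\alpha(s)}+\frac{\delta_i(s)-\delta_i(s+1)}{\alpha(s)}\,Y(s).
\]
By (\ref{eq_D}), $\eta(s)$ is $\mathcal F_s$-measurable. By (\ref{eq_sure}),
\begin{equation}\label{eq_eta}
\norm{\eta(s)-\nu_i(s)}\le C\beta h .
\end{equation}

\emph{Step 2: truncation.} Let $k_0=\lceil h_i(t)^{2+\gamma}\rceil=o(\ell)$. Let $\zeta$ be the first $s\ge t$ with $\norm{\nu(s)}>\frac14h_i(t)^{-1-\gamma}$, or $t+\ell$ if that is earlier. Define a second reset walk $Y^*$ on $[t,\infty)$ with $Y^*(t)=Y(t)$ and the same noise. Write $s^-$ for its last reset time in $(t,s]$, or $t$ if there is none. At time $s$ it uses the drift $\eta^*(s)=\eta(s)\ind_{\{s<\zeta\}}$ and the step $\eps(\min\{s,s^-+k_0\})$.

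The resets cut $Y^*$ into pieces. Consider a piece that starts at a time $s_0$ in the block. Its drift is at most $\frac12h_i(t)^{-1-\gamma}$ by (\ref{eq_eta}). The relative variation of its steps is
\[
O(k_0/t)=O(\beta h_i^{2+\gamma})=o(h_i^{2-p-\gamma}).
\]
So, conditionally on $\mathcal F_{s_0}$, the piece is an admissible walk with parameter $\eps(s_0)$, observed until its exit. The only exception is that the first piece need not start at $0$.

Let $\mathcal B$ be the event that $\zeta<t+\ell$ or that a piece starting in the block lasts at least $k_0$ steps. By Lemma \ref{lem_lin} and part 1) of Lemma \ref{lem_basic},
\[
\Pro(\mathcal B)\le C\beta h_i^{2+2\gamma}+C\ell e^{-ch_i^\gamma}\le C\beta h^{2+2\gamma}.
\]
Outside $\mathcal B$, we have $Y^*=Y$ and $\eta^*=\eta$ on the block. With $\eps=\eps(s^-)$, set
\[
\omega^*(s)=\eps^{-1}Y^*(s)-\eps^{p-3}m_i-\eps^{-2}K_i\eta^*(s),\qquad
q(s)=\eps^{-3}\norm{\eta^*(s)}^2+\eps^{-2}\norm{\eta^*(s)-\eta^*(s^-)}.
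\]
Both are bounded by $Ch$ on every piece starting in the block. For $s$ in the block, splitting according to $\mathcal B$ and using (\ref{eq_eta}) and Lemma \ref{lem_lin} gives
\begin{align*}
\E\norm{\omega_i(s)-\omega^*(s)}&\le C\big(hk_0/t+\beta h^3+h\Pro(\mathcal B)+h^2\sqrt{\beta\,\Pro(\mathcal B)}\big)\le C\beta h^{3+2\gamma},\\
\E q(s)&\le C\big(\beta h^3+h^2\beta\sqrt{k_0}+h\Pro(\mathcal B)\big)\le C\beta h^{3+2\gamma}.
\end{align*}

\emph{Step 3: summing over pieces.} Let $s_1<s_2<\cdots$ be the resets of $Y^*$ after $t$, and let $n_*$ be the number of them before $t+j$. By Lemma \ref{lem_basic}, the intervals $[t,t+j)$ and $[s_1,s_{n_*+1})$ differ in $O(h_i^2)$ points on average. Exchanging them changes a sum of $\omega^*$ or of $q$ by $O(h^3)=O(\ell\beta h^3)$ in $L^1$. Each of the $n_*$ pieces has conditional mean length at least $ch_i^2$, so $\E n_*\le C\ell h_i^{-2}$. Put
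\[
\Xi_l=\ind_{\{s_l<t+j\}}\sum_{s_l\le s<s_{l+1}}\omega^*(s),\qquad Q^*=\sum_l\big(\Xi_l-\E[\Xi_l\mid\mathcal F_{s_l}]\big).
\]
Then $Q^*$ is a finite sum of martingale differences and $\E[Q^*\mid\mathcal F_t]=0$. The length of a piece has conditional second moment $O(h_i^4)$, so $\E\norm{Q^*}^2\le Ch^2h_i^4\,\E n_*\le C\ell h^4$. By Lemma \ref{lem_cycle} and the bound on $q$,
\[
\sum_l\E\norm{\E[\Xi_l\mid\mathcal F_{s_l}]}\le o(h_i^{5-p})\,\E n_*+C\ell\beta h^{3+2\gamma}=o(\ell h^{3-p}).
\]
Hence $\sum_{s=t}^{t+j-1}\omega_i(s)-Q^*$ has $L^1$ norm $o(\ell h^{3-p})$. The sum is $\mathcal F_{t+j}$-measurable, so we may take $Q=\E[Q^*\mid\mathcal F_{t+j}]$.
\end{proof}

From now on, let $\psi=\beta h^2\sqrt\alpha+\alpha/\sqrt\beta$. Its decay exponent lies in $(0,1)$.

\begin{lemma}\label{lem_sum}
Suppose that deterministic matrices $F_t(s)$, $t_*\le s<t$, satisfy
\[
\norm{F_t(s)}\le C\pi(t,s)\alpha(s)\beta(s),\qquad\norm{F_t(s)-F_t(s-1)}\le C\pi(t,s)\alpha(s)\beta(s)^2 .
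\]
Then $\sum_{s=t_*}^{t-1}F_t(s)\omega_i(s)=P+Q$ with $\E\norm P=o(\phi(t))$, $\E Q=0$ and $\norm Q_2=O(\psi(t))$.
\end{lemma}
\begin{proof}
Cut $[t_*,t)$ into consecutive blocks as in Lemma \ref{lem_block}. The last block may be incomplete. Since $\ell\alpha\to0$, $\pi(t,\cdot)$ varies by a bounded factor on each block. On a block, the norm and the total variation of $F_t$ are $O(\pi\alpha\beta)$. By summation by parts and Lemma \ref{lem_block}, the block contributes a term of $L^1$ norm $\pi\ell\alpha\,o(\phi)$, and a conditionally centered term with second moment $O(\pi^2\ell\alpha\psi^2)$. The centered terms of different blocks are orthogonal. Sum over the complete blocks using (\ref{eq_chung}), and use $\ell\alpha\to0$ for the last one.
\end{proof}

\begin{theorem}(Exact Bias)\label{thm_bias}
Under Assumptions \ref{as_graph}--\ref{as_step}, $\E x_i(t)-\theta=O(\phi(t))$ for every agent $i$. If Assumption \ref{as_const} also holds, then
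\[
\lim_{t\to\infty}\frac{\E x_i(t)-\theta}{\phi(t)}=\kappa .
\]
\end{theorem}
\begin{proof}
We have $\E X-\Theta=\E\Delta$. Insert (\ref{eq_res}) in (\ref{eq_D}) and take expectations. The terms in $\nu$ disappear. The weight of $\omega(s)$ in $\Delta(t)$ is
\[
-\alpha(s)\beta(s)(I-M(t-1))\cdots(I-M(s+1))A .
\]
Its column blocks satisfy the hypotheses of Lemma \ref{lem_sum}, since $\norm M=O(\beta)$. Without Assumption \ref{as_const}, we take $m_j=0$ and obtain $\E\Delta=O(\phi)$.

With Assumption \ref{as_const}, we obtain $\E\Delta=Z+o(\phi)$. Here $Z(t_*)=\E\Delta(t_*)$, and $Z$ solves (\ref{eq_D}) with each $e_j$ replaced by $\alpha h_j^{3-p}m_j$. By Lemma \ref{lem_lin}, $\Pi Z=O(\alpha\phi/\beta)=o(\phi)$. Averaging over the agents therefore gives
\begin{equation}\label{eq_avg}
\bar Z(t+1)=\Big(I-\frac\alpha NG\Big)\bar Z(t)-\frac{\alpha\phi}N\Big(\sum_{j\in\mathcal I}d_jm_j+o(1)\Big).
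\end{equation}
Also, $\phi(t+1)-\phi(t)=-\alpha\phi\,(\ind_{\{\tau_1=1\}}\chi/a+o(1))$. By the definition of $\kappa$, the difference $\bar Z-\phi\kappa$ obeys a recursion with matrix $I-\alpha G/N$ and input $\alpha\,o(\phi)$. By (\ref{eq_chung}), it is $o(\phi)$.
\end{proof}

\begin{remark}
For $p=3$, the limit in Theorem \ref{thm_bias} is the same however close the $\rho_i$ are to $\tau_1$. If instead $\rho_0>\tau_1$, then $h$ decays polynomially, and part 1) of Lemma \ref{lem_lin} gives a bias $o(\beta)$. So the coefficient jumps from $\kappa$ to $0$ as the thresholds fall below the size of one innovation.
\end{remark}

\begin{remark}
Suppose only that $\E\norm V^{2+\epsilon_1}<\infty$ with $\epsilon_1<1$, and take $p=2+\epsilon_1$. The bias is then $O(t^{-\chi})$ with $\chi=\tau_2-(1-\epsilon_1)(\tau_1-\rho_0)$. This exceeds the exponent $\rho_0+\tau_2-\tau_1$ of \cite{he19} by $\epsilon_1(\tau_1-\rho_0)$. No larger exponent is valid for all such noises. To see this, apply case (b) with $n=1$, $H_i=1$ and centered Pareto noise of index slightly above $2+\epsilon_1$, for which $\kappa\ne0$.
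\end{remark}

The displacement $\phi\kappa$ is present in the estimates themselves, and not only in their means.

\begin{theorem}(Centralized Approximation)\label{thm_cen}
Under Assumptions \ref{as_graph}--\ref{as_const}, for every agent $i$,
\[
\E\norm{x_i(t)-u(t)-\phi(t)\kappa}=o(\phi(t))+O\big(\alpha(t)/\sqrt{\beta(t)}\big).
\]
In particular, $(x_i(t)-u(t))/\phi(t)\to\kappa$ in $L^1$ if $\chi<\tau_1-\tau_2/2$.
\end{theorem}
\begin{proof}
Since $\alpha h=O(\alpha/\sqrt\beta)$, Lemma \ref{lem_lin} gives $\norm{x_i-u-\bar\Delta}_2=O(\alpha/\sqrt\beta)$. By (\ref{eq_D}), (\ref{eq_sure}) and (\ref{eq_res}),
\[
\bar\Delta(t+1)=\Big(I-\frac\alpha NG\Big)\bar\Delta(t)-\frac{\alpha\beta}N\sum_jd_j\big(h_j^{3-p}m_j+\omega_j+h_j^2K_j\nu_j\big)+\alpha\,O(\psi).
\]
Solve this recursion from $t_*$. The initial value and the terms in $m_j$ give $\phi\kappa+o(\phi)$, as in (\ref{eq_avg}). By Lemma \ref{lem_sum} and (\ref{eq_chung}), the terms in $\omega_j$ and the last term give $o(\phi)+O(\psi)$ in $L^1$.

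In the remaining terms, substitute
\[
\alpha(s)\nu_j(s)=\big(x_j^0(s+1)-\theta\big)-\big(x_j^0(s)-\theta\big)-\alpha(s)\xi_j(s)
\]
from (\ref{eq_X0}). The weights of this expression have norm $O(\pi\beta h^2)$ and increments $O(\pi\alpha\beta h^2)$. By orthogonality and (\ref{eq_chung}), the noise part has $L^2$ norm $O(\psi)$. The difference part has the same bound, by summation by parts, $\norm{x_j^0-\theta}_2=O(\sqrt\alpha)$ and (\ref{eq_chung}). Finally,
\[
\frac{(\beta h^2\sqrt\alpha)^2}{\phi\,\alpha/\sqrt\beta}=(\beta h^p)^{3/2}h^{1-p/2}\to0,
\]
so $\psi=o(\phi)+O(\alpha/\sqrt\beta)$.
\end{proof}

By the central limit theorem for stochastic approximation \cite{fabian}, $(u(t)-\theta)/\sqrt{\alpha(t)}\Rightarrow\mathcal N(0,S_c)$. Here $S_c$ solves $G_0S_c+S_cG_0=\operatorname{Cov}(\bar\xi)$ with $G_0=G/N-\ind_{\{\tau_1=1\}}I/(2a)$.

\begin{theorem}(Limit Law)\label{thm_law}
Under Assumptions \ref{as_graph}--\ref{as_const}, the following hold for every agent $i$.

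1) If $\chi>\tau_1/2$, then $(x_i(t)-\theta)/\sqrt{\alpha(t)}\Rightarrow\mathcal N(0,S_c)$.

2) If $\chi=\tau_1/2$, then $(x_i(t)-\theta)/\sqrt{\alpha(t)}\Rightarrow\mathcal N(ba^{p-7/2}\kappa,S_c)$.

3) If $\chi<\tau_1/2$, then $(x_i(t)-\theta)/\phi(t)\to\kappa$ in $L^1$.
\end{theorem}
\begin{proof}
We have $\alpha/\sqrt\beta=o(\sqrt\alpha)$, $\norm{u-\theta}_2=O(\sqrt\alpha)$ and $\phi/\sqrt\alpha=ba^{p-7/2}(t+1)^{\tau_1/2-\chi}$. Apply Theorem \ref{thm_cen}.
\end{proof}

\begin{remark}
Time averaging does not remove the bias. By Theorem \ref{thm_bias}, $\frac1t\sum_{s<t}x_i(s)$ has bias $(\kappa+o(1))\phi(t)/(1-\chi)$. Its mean-square error is therefore not $O(1/t)$ when $\kappa\ne0$ and $\chi<1/2$.
\end{remark}

\begin{remark}
The bias arises because (\ref{eq_alg}) compares stored values $\hat x_j$ with the current value $x_i$. With the coupling $\hat x_j-\hat x_i$ used in event-triggered average consensus \cite{seyboth}, the transmission errors cancel in the network average. In case (a) there is also a local correction of (\ref{eq_alg}): agent $i$ adds $\alpha\beta d_im_i$ to its update. This leaves (\ref{eq_sure}) valid and cancels the input in (\ref{eq_avg}), so the three theorems then hold with $\kappa=0$.
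\end{remark}

\section{Numerical Example}
We evaluate the formulas on the network simulated in \cite{he19}. The values below come from the theorems and not from a simulation. The graph is a cycle on four agents, $a=b=1$, and the observation rows are $[1,0]$, $[0,1]$, $[1,1]$ and $[1,2]$. Thus $d_i=2$, $G=\left[\begin{smallmatrix}3&3\\3&6\end{smallmatrix}\right]$ and $\sum_iH_i^T=[3,4]^T$.

For the Gaussian noise used there, $\kappa=0$. Replace it by centered exponential noise with the same variance $0.01$. Then $\E v_i^3/\E v_i^2=0.2$ and $\kappa=\frac4{135}[2,1]^T$. With the original exponents $(\tau_1,\tau_2,\rho_i)=(0.7,0.5,0.6)$, Theorem \ref{thm_bias} gives $\sqrt t\,(\E x_i(t)-\theta)\to\kappa$, and the centralized limit law is preserved.

Now take $(\tau_1,\tau_2)=(0.9,0.3)$ and a common threshold exponent in $(0.8,0.9)$. The hypotheses of \cite{he19} hold with $\epsilon_1$ large, so the estimator is strongly consistent and its triggering intervals diverge. However, Theorem \ref{thm_law} gives $t^{0.3}(x_i(t)-\theta)\to\kappa$ in $L^1$ for every such threshold. On the same data, the time-driven and centralized estimators have errors $O(t^{-0.45})$ in $L^2$.

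\section{Conclusion}
The trigger of \cite{he19} converts asymmetry of zero-mean noise into a bias. We determined its order and constant, and showed when it dominates the estimation error. With three moments, the leading bias is proportional to the consensus step and independent of the thresholds. With fewer moments, it can be larger and then depends on them. The analysis does not cover $\rho_0\le\tau_1-\tau_2/p$ or the boundary case $\rho_i=\tau_1$. For noise outside Assumption \ref{as_const}, it gives only the upper bound in Theorem \ref{thm_bias}.

\begin{thebibliography}{14}
\bibitem{kar} S.~Kar and J.~M.~F. Moura, ``Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~5, no.~4, pp.~674--690, 2011.
\bibitem{sahu} A.~K. Sahu, D.~Jakoveti\'c, and S.~Kar, ``Communication optimality trade-offs for distributed estimation,'' arXiv:1801.04050, 2018.
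\bibitem{ke} J.~Ke, X.~Lu, Y.~Zhao, and J.-F. Zhang, ``Signal-comparison-based distributed estimation under decaying average data rate communications,'' arXiv:2405.18694, 2024.
\bibitem{he19} X.~He, Q.~Liu, J.~Wu, and K.~H. Johansson, ``Distributed parameter estimation under event-triggered communications,'' arXiv:1903.00048, 2019.
\bibitem{he22} X.~He, Y.~Xing, J.~Wu, and K.~H. Johansson, ``Event-triggered distributed estimation with decaying communication rate,'' \emph{SIAM J. Control Optim.}, vol.~60, 2022, arXiv:2103.06035.
\bibitem{zhai} Z.~Zhai, X.~Yuan, W.~Ni, X.~Wang, R.~Zhang, and G.~Y. Li, ``Event-triggered gossip for distributed learning,'' arXiv:2602.19116, 2026.
\bibitem{kolo} A.~Koloskova, H.~Hendrikx, and S.~U. Stich, ``Revisiting gradient clipping: Stochastic bias and tight convergence guarantees,'' in \emph{Int. Conf. Machine Learning}, 2023.
\bibitem{sieg} D.~Siegmund, ``Corrected diffusion approximations in certain random walk problems,'' \emph{Adv. Appl. Probab.}, vol.~11, pp.~701--719, 1979.
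\bibitem{keener} R.~Keener, ``Improving Brownian approximations for boundary crossing problems,'' \emph{Bernoulli}, vol.~19, no.~1, pp.~137--153, 2013.
\bibitem{laisieg} T.~L. Lai and D.~Siegmund, ``A nonlinear renewal theory with applications to sequential analysis I,'' \emph{Ann. Statist.}, vol.~5, pp.~946--954, 1977.
\bibitem{lai} T.~L. Lai, ``Asymptotic moments of random walks with applications to ladder variables and renewal theory,'' \emph{Ann. Probab.}, vol.~4, pp.~51--66, 1976.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem{fabian} V.~Fabian, ``On asymptotic normality in stochastic approximation,'' \emph{Ann. Math. Statist.}, vol.~39, pp.~1327--1332, 1968.
\bibitem{seyboth} G.~S. Seyboth, D.~V. Dimarogonas, and K.~H. Johansson, ``Event-based broadcasting for multi-agent average consensus,'' \emph{Automatica}, vol.~49, no.~1, pp.~245--252, 2013.
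\end{thebibliography}

\end{document}
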